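# A Short Proof of the Simulation Budget Allocation Rule for Regression on Partitioned Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Brantley, Lee, Chen and Xu gave an approximately optimal rule for dividing a simulation budget among designs whose means are quadratic on each partition of a domain. We derive their rule from two applications of the Cauchy–Schwarz inequality, one within partitions and one between them. As in their derivation, the objectives are bounds on the approximate probability of correct selection, the estimates and critical comparisons are held fixed, and allocations are continuous. The closed form for the support points presupposes equally spaced designs. The proof treats the three cases of the rule together and quantifies the approximation at every budget. For these objectives, the rule is exactly optimal in the first case, asymptotically optimal in the second, and asymptotically optimal up to an explicit factor in the budget in the third.

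**Keywords:** ranking and selection; budget allocation; regression; optimal design

## 1 Introduction

When alternative designs can be evaluated only by noisy simulation, the chance of identifying the best one depends on where the runs are spent. Ranking and selection procedures address this choice. The optimal computing budget allocation of Chen et al. [4] approximately maximizes a Bonferroni bound on the probability of correct selection (*PCS*). It consists of a ratio rule for the inferior designs and a square-root rule for the best design. Glynn and Juneja [10] obtained the underlying optimality conditions by large deviations, and Cao et al. [3] studied them at finite budgets.

Regression allows runs at one design to inform estimates at others. The optimal simulation design (OSD) of Brantley et al. [2] does this for a single quadratic. Brantley, Lee, Chen and Xu [1] extended it to partitioned domains. Their main result is Theorem 3 of [1], called Theorem 2 in its appendix. Its proof reduces each partition to three support points through [5] and solves Lagrange conditions in five lemmas. It takes the OSD support location from [2] and an asymptotic argument from [4,10]. It also assumes that the best partition receives far more runs than any other.

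Xiao et al. [15] continued this work. As reported in [8], they justify the last assumption in the limit of many partitions. Gao et al. [8] derive corresponding rules for subset selection from three prescribed support points, large deviations rates, the same limit, and a decomposition of the limiting problem.

We instead compare the rule directly with an arbitrary allocation. Within a partition, one bounded quadratic certifies both the support points and their proportions. Between partitions, the square-root rule turns a weighted sum of the comparison variances into $\sum_h (N_h^*)^2/N_h$, where $N_h^*$ and $N_h$ are the partition totals of the rule and its competitor. This sum is smallest at $N=N^*$. These two observations replace the three-point reduction, the Lagrange conditions and the imported results. An explicit error factor replaces the assumption on the best partition.

The ingredients are classical. The within-partition step is the elementary direction of Elfving's theorem [7], with a polynomial certificate in the manner of Kiefer and Wolfowitz [11]. A difference of two values of a quadratic is a multiple of its slope at their midpoint, so OSD is a grid version of the slope designs of Murty and Studden [12]; see also [6]. The between-partition step is the argument for Neyman allocation [13], and its weights play the role of the dual variables of Qin and You [14]. To describe exact optimizers, we also use rate equalization as in [10] and a one-parameter variation related to the reduction in [9]. Our contribution is to combine these ideas into a short, quantitative proof of the theorem of [1].

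Section 2 describes the model, and Section 3 derives the bounds to be optimized. Section 4 states the rule and the theorem. Section 5 gives an example, and Section 6 concludes. The theorem is proved in Appendices A–C.

## 2 Problem Setting and Bayesian Framework

There are $m\ge2$ partitions. Partition $h$ has $k\ge3$ designs $x_{h1}<\dots<x_{hk}$, on which the mean $y$ is a polynomial of degree at most two. We call any such polynomial a quadratic. Runs have independent normal errors, with variance $\sigma_h^2>0$ in partition $h$.

We take the designs of each partition to be equally spaced, as the support formula (B.1) of [1] presupposes. A remark in Appendix B covers other spacings. An *allocation of $T$ runs* is an array $N$ of real numbers $N_{hi}\ge0$ with sum $T$. Its partition totals are $N_h=\sum_iN_{hi}$.

Let $\ell$ be a linear functional on quadratics. Call $c_1,\dots,c_k$ *weights for $\ell$* if $\ell(q)=\sum_i c_iq(x_{hi})$ for every quadratic $q$. These are exactly the coefficients that make a combination of sample means unbiased for $\ell(y)$. The Gauss–Markov theorem says that least squares has the smallest variance among linear unbiased estimators. That variance is therefore $\sigma_h^2V_h(\ell)$, where

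$$
V_h(\ell)=\min\Big\{\sum_i \frac{c_i^2}{N_{hi}}:\ c\text{ are weights for }\ell\Big\}. \tag{1}
$$

We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Thus (1) also covers allocations with one or two support points, which the rule of [1] uses.

Suppose that initial runs have been made at three or more designs in every partition. Under a flat prior, the posterior quadratics $\tilde y$ are Gaussian and independent across partitions. Their means are the least squares fits $\hat y$, and their variances are given by $\sigma_h^2V_h$.

Let $x_{hb}$ minimize $\hat y$ in partition $h$, where $b$ depends on $h$, and let $x_{Bb}$ minimize it overall. We assume that these minimizers are unique. Then *PCS* is the posterior probability that $x_{Bb}$ minimizes $\tilde y$.

## 3 Approximate *PCS*

A *within comparison* sets $x_{hb}$ against another design of partition $h$. A *between comparison* sets $x_{Bb}$ against a design of another partition. A comparison *fails* if $\tilde y$ does not order the two designs strictly as $\hat y$ does. If the estimated gap is $g>0$ and its variance is $v$, the failure probability is $\Phi(-g/\sqrt v)$, where $\Phi$ is the standard normal distribution function.

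In each partition, put $(A,Z)=(b-1,b+1)$ if $1<b<k$, $(A,Z)=(2,k)$ if $b=1$, and $(A,Z)=(1,k-1)$ if $b=k$. Following [1], choose a set $\Psi$ of partitions other than $B$ and give each partition a list of comparisons:

- for $B$, the within comparisons with $x_{BA}$ and $x_{BZ}$;
- for $h\in\Psi$, the within comparisons with $x_{hA}$ and $x_{hZ}$, and the between comparison with $x_{hb}$;
- for any other $h$, all $k$ between comparisons.

The approximate *PCS*, written *APCS*, is one minus the sum of the listed failure probabilities. In [1], $\Psi$ is chosen to make this sum small. Our argument allows any choice.

The *critical comparison* of partition $h$ is one on its list with the largest failure probability. Denote that probability by $P_h$, its gap by $g_h$, and its inferior design by $x_{hM}$. Let $P_\Omega$ be the largest failure probability of any between comparison. The three cases of [1] determine a set $J$ of partitions whose critical comparisons are retained.

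- **Case 1:** $P_B\ge P_\Omega$. Take $\Psi=\emptyset$, as in [1], and $J=\{B\}$.
- **Case 2:** $P_B<P_\Omega$, and every critical comparison is a within comparison. Take $J=\{1,\dots,m\}$.
- **Case 3:** all remaining situations. Take $J=\{h:h\ne B\}$.

**Lemma 1.** *At the current posterior, $APCS\le PCS$ and*

$$
1-(mk+6)\sum_{h\in J}P_h\ \le\ APCS\ \le\ 1-\sum_{h\in J}P_h. \tag{2}
$$

*Proof.* In partition $h$, write $\tilde y(x)-\tilde y(x_{hb})=(x-x_{hb})f(x)$ with $f$ affine. If this product is positive at $x_{hA}$ and $x_{hZ}$, it is positive at every design other than $x_{hb}$. Indeed, for interior $b$, the function $f$ increases through zero between those two points. For boundary $b$, it has constant sign between them.

Thus $x_{Bb}$ can lose to or tie with another design of partition $h$ only if a comparison on the list of $h$ fails. The union bound gives $APCS\le PCS$ and $P_\Omega\le3\max_{h\ne B}P_h$.

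The upper bound in (2) follows by dropping terms. In Case 1, each of the $(m-1)k+2$ listed probabilities is at most $P_B$. In the other cases, their sum is at most
$$2P_\Omega+k\sum_{h\ne B}P_h\le(k+6)\sum_{h\ne B}P_h. \qquad\square$$

As in [1], we now hold the estimates, the case and the critical comparisons fixed, and let the variances depend on the allocation being planned. Write $v_h(N)$ for the variance of the critical comparison of $h$, and put $z_h=g_h/\sqrt{v_h}$. Maximizing either bound is an instance of

$$
\min_N\ F(N)=\sum_{h\in J}w_h\Phi(-z_h(N))
\qquad\text{subject to}\quad\sum_{h,i}N_{hi}=T. \tag{3}
$$

We allow arbitrary constants $w_h>0$, so the particular coefficients in (A.1)–(A.2) of [1] are covered. The separate $P_\Omega$ term there has been absorbed into the coefficients by the proof of Lemma 1.

## 4 Approximations of the Optimal Allocations

Split $J$ into the set $W$ of partitions with a critical within comparison and the set $C$ of those with a critical between comparison. The set $C$ is nonempty exactly in Case 3.

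**Within partitions.** For $h\in W$, change coordinates affinely so that the extreme designs are $0$ and $1$. Write $u=x_{hM}$, $u'=x_{hb}$ and $r=u+u'$. After a reflection if necessary, $0<r\le1$. Equal spacing makes $r$ a design.

Put $s=r$ if $r\ge1/2$. Otherwise, let $s$ be a design nearest to $1/2$. In both cases $s\ge r$. On the points $0,s,1$, define

$$
(D_0,D_s,D_1)=(u-u')\left(-\frac{1+s-r}{s},\ \frac{1-r}{s(1-s)},\ -\frac{s-r}{1-s}\right). \tag{4}
$$

When $s=r$, this reduces to $(u-u')(-1/s,1/s)$ on the two points $0,s$. We use this form also when $s=r=1$. Substituting $q=1,x,x^2$ shows that these are weights for $q(u)-q(u')$. They are the Lagrange coefficients $D$ of [1].

Put $K_h=\sum_j|D_j|$ for $h\in W$, and $K_h=1$ for $h\in C$. The *within rule* is as follows:

- for $h\in W$, use the OSD proportions $|D_j|/K_h$;
- for $h\in C$, put all the runs of the partition at $x_{hM}$;
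- in Case 3, put all the runs of partition $B$ at $x_{Bb}$.

**Between partitions.** For $h\in J$, put $R_h=g_h^2/(\sigma_h^2K_h^2)$. The totals are

$$
N_h^*=\frac{\rho T}{R_h}\qquad(h\in J), \tag{5}
$$

$$
N_B^*=\sigma_B\Big(\sum_{h\in C}\frac{(N_h^*)^2}{\sigma_h^2}\Big)^{1/2}\qquad\text{(Case 3)}. \tag{6}
$$

In Case 1, $N_h^*=0$ for $h\ne B$. The constant $\rho>0$ makes the totals sum to $T$ and does not depend on $T$. Let $N^*(T)$ denote these totals distributed by the within rule.

This is the rule (20)–(21) of [1], with the following corrections to the printed formulas. The factor in (20a) is $\sigma_B$, as in Lemma 8 of [1]. Formula (19b) uses the variance of partition $h$ and the gap of its critical comparison. The last case of (B.1) refers to a central design.

For an allocation $N$, define

$$
\varepsilon_h(N)=\frac{\sigma_B^2N_h}{\sigma_h^2N_B}\quad(h\in C),
\qquad \varepsilon_h(N)=0\quad(h\in W).
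$$

These are the quantities neglected in [1] under the assumption $N_B\gg N_h$. Put $\varepsilon=\max_{h\in J}\varepsilon_h(N^*)$, which does not depend on $T$.

**Theorem 2.** *In the setting of Section 2, consider problem (3) with fixed critical comparisons and any fixed positive $w_h$.*

*(a) For any given partition totals, the within rule minimizes every term of $F$ simultaneously, among all ways of distributing those totals over the designs.*

*(b) Put $T_0=(2/\rho)\log\big(\sum_{h\in J}w_h/\min_{h\in J}w_h\big)$. For every $T>0$ and every allocation $N$ of $T$ runs,*

$$
F\Big(N^*\big((1+\varepsilon)(T+T_0)\big)\Big)\le F(N). \tag{7}
$$

*In Case 1, $\varepsilon=T_0=0$, so the rule is exactly optimal. In Case 2, $\varepsilon=0$.*

*(c) In Case 3, the totals of every exact solution of (3) satisfy the square-root relation (6). In Cases 2 and 3, exact solutions satisfy, as $T\to\infty$,*

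$$
\frac{N_i}{N_j}=(1+o(1))\,\frac{R_j}{R_i}\cdot\frac{1+\varepsilon_i(N)}{1+\varepsilon_j(N)}
\qquad(i,j\in J). \tag{8}
$$

The proof is given in Appendix A.

Parts (a) and (c) are the conclusions of Lemmas 4–8 of [1], with the neglected terms displayed. Part (b) gives "approximately optimal" a meaning at every budget and needs no assumption that $N_B\gg N_h$.

In Case 3, substitution of (5) and (6) gives

$$
\varepsilon=\frac{\sigma_B\max_{h\in C}g_h^{-2}}{\big(\sum_{h\in C}\sigma_h^2g_h^{-4}\big)^{1/2}}.
$$

Hence $\varepsilon\le1$ when the noise variances are equal. Also, $\varepsilon=O(|C|^{-1/2})$ when the gaps and variances stay between fixed positive constants.

## 5 Numerical Example

Consider an instance of (3) with unit noise variances, $B=1$, $W=\{2\}$ and $C=\{3\}$. Let partition 2 have five designs, with $u=1/4$ and $u'=0$. Then $s=1/2$ and (4) gives $(-5/8,\,3/4,\,-1/8)$. Thus $K_2=3/2$, and the proportions are $(5/12,\,1/2,\,1/12)$.

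Take $g_2=3/2$ and $g_3=1$, so that $R_2=R_3=1$. The rule gives $T/3$ runs to each partition, which yields $z_2^2=T/3$ and $z_3^2=T/6$. The totals $(2T/5,\,T/5,\,2T/5)$ yield $z_2^2=z_3^2=T/5$, and hence a faster exponential decay of $F$. The approximation in Case 3 therefore cannot be replaced by exact asymptotic optimality.

## 6 Conclusions

The rule of [1] exactly minimizes a weighted sum of the variances of the retained comparisons, and it equalizes their squared standardized gaps up to the factor $1+\varepsilon$. Its approximate optimality follows from these two facts.

Like the original theorem, the result concerns fixed critical comparisons. The sequential algorithm of [1] identifies them again after each batch of runs, and we make no claim about the *PCS* of that adaptive procedure.

## A Proof of Approximate Optimality

*Proof of Theorem 2.* **(a)** By Lemma 3 in Appendix B and independence across partitions,

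$$
v_h(N)\ \ge\
\begin{cases}
\sigma_h^2K_h^2/N_h,&h\in W,\\[2pt]
\sigma_h^2/N_h+\sigma_B^2/N_B,&h\in C.
\end{cases} \tag{9}
$$

The within rule gives equality for all $h\in J$ at once. Each term of $F$ increases with its variance, which proves (a).

**(b)** For positive totals, equality in (9) reads

$$
z_h^2=\frac{R_hN_h}{1+\varepsilon_h(N)}. \tag{10}
$$

By (5), the rule with budget $(1+\varepsilon)(T+T_0)$ therefore has $z_h^2\ge\rho(T+T_0)$ for every $h\in J$. By Lemma 4 in Appendix C, any allocation $N$ of $T$ runs has $z_h^2\le\rho T$ for some $h\in J$.

Shifting the variable in $\Phi(-\sqrt a)=(8\pi)^{-1/2}\int_a^\infty t^{-1/2}e^{-t/2}\,dt$ gives

$$
\Phi(-\sqrt{a+d})\le e^{-d/2}\,\Phi(-\sqrt a)\qquad(a,d\ge0). \tag{11}
$$

Hence the left side of (7) is at most

$$
\Big(\sum_{h\in J}w_h\Big)e^{-\rho T_0/2}\,\Phi(-\sqrt{\rho T})
=\Big(\min_{h\in J}w_h\Big)\Phi(-\sqrt{\rho T})\le F(N).
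$$

Part (c) is proved at the end of Appendix C. $\square$

## B Within Partition Allocations

**Lemma 3.** *Let $N_h>0$.*

*(i) If $\ell$ is evaluation at a design, then $V_h(\ell)\ge1/N_h$. Equality holds when all runs of the partition are at that design.*

*(ii) If $h\in W$ and $\ell(q)=q(u)-q(u')$, then $V_h(\ell)\ge K_h^2/N_h$. Equality holds for the OSD proportions.*

*Proof.* Let $p$ be a quadratic with $|p|\le1$ at all designs of the partition. For any weights $c$ for $\ell$, Cauchy–Schwarz gives

$$
\ell(p)^2\le\Big(\sum_i|c_i|\Big)^2\le N_h\sum_i\frac{c_i^2}{N_{hi}}. \tag{12}
$$

Thus $V_h(\ell)\ge\ell(p)^2/N_h$. The second inequality in (12) is an equality when $N_{hi}$ is proportional to $|c_i|$. It therefore suffices to find $p$ that makes the first inequality an equality for the proposed weights.

For (i), take $p=1$ and a unit weight at the given design.

For (ii), put $a=2s$ if $r\ge1/2$, and $a=1$ otherwise. In both cases $a\ge1$, $0<s<a$, and $s$ is a design nearest to $a/2$. Hence $0\le x(a-x)\le s(a-s)$ at every design, so

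$$
p(x)=\frac{2x(a-x)}{s(a-s)}-1
$$

satisfies $|p|\le1$ there. We have $p(0)=-1$ and $p(s)=1$. If the third weight in (4) is nonzero, then $s\ne r$, so $a=1$ and $p(1)=-1$. These values match the signs of the nonzero entries in the large parentheses of (4). Therefore $|\ell(p)|=\sum_j|D_j|=K_h$. $\square$

*Remark.* Equal spacing serves only to make $r$ a design. For arbitrary spacing, replace (4) by weights minimizing $\sum_i|c_i|$, and let $K_h$ be that minimum. The second inequality in (12) then proves Lemma 3 directly, and Theorem 2 holds with the same proof.

## C Between Partition Allocations

**Lemma 4.** *Every allocation $N$ of $T$ runs has $z_h(N)^2\le\rho T$ for some $h\in J$.*

*Proof.* Write $N^*=N^*(T)$. Multiply (9) by $\lambda_h=(N_h^*)^2/(\sigma_h^2K_h^2)>0$ and sum over $J$. In Case 3, the coefficient of $1/N_B$ is $\sigma_B^2\sum_{h\in C}\lambda_h$, which equals $(N_B^*)^2$ by (6). So in every case, Cauchy–Schwarz gives

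$$
\sum_{h\in J}\lambda_hv_h(N)\ \ge\ \sum_{h=1}^m\frac{(N_h^*)^2}{N_h}\ \ge\ \frac{(\sum_hN_h^*)^2}{\sum_hN_h}=T.
$$

Both inequalities are equalities at $N=N^*$. Consequently $v_h(N)\ge v_h(N^*)$ for some $h\in J$. For that $h$, (5) and (10) give $z_h(N)^2\le z_h(N^*)^2\le\rho T$. $\square$

*Proof of Theorem 2(c).* By (a), we may work with totals alone and assume equality in (9). Each $z_h^2$ is then continuous, nondecreasing and homogeneous of degree one in the totals. In particular, a minimizer $N$ exists.

Every $z_h(N)$ is positive. Otherwise, passing to $(1-t)N+tN^*$ would raise a vanishing $z_h$ by at least $\sqrt t\,z_h(N^*)$ and lower the others by at most $O(t)$. This would decrease $F$ for small $t>0$. Thus all totals are positive in Cases 2 and 3.

*The square-root relation.* In Case 3, for small $t$ of either sign, change the totals so that $\sigma_B^2/N_B$ increases by $t$ and each $\sigma_h^2/N_h$ with $h\in C$ decreases by $t$. No variance in (9) changes. These partitions now use

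$$
\frac{\sigma_B^2}{\sigma_B^2/N_B+t}+\sum_{h\in C}\frac{\sigma_h^2}{\sigma_h^2/N_h-t}
$$

runs. This expression has a local minimum at $t=0$, because any saving could be spent to decrease $F$. Its derivative there is $-N_B^2/\sigma_B^2+\sum_{h\in C}N_h^2/\sigma_h^2$, which must vanish. This is (6).

*The ratios.* Put $G=\min_{h\in J}z_h^2$, and let $\theta$ be a limit point of $N/T$ as $T\to\infty$. Then $\theta$ maximizes $G$ on the unit simplex. Indeed, if $G(\theta')>G(\theta)$, then $TG(\theta')-G(N)\to\infty$ along the corresponding sequence. By (11), $F(T\theta')/F(N)\to0$, contradicting optimality.

It follows that $G(\theta)>0$. Moreover, all $z_h(\theta)$ with $h\in J$ are equal. The total of a partition $h\in J$ enters only its own comparison, so if $z_h$ exceeded the minimum, sharing a little of $\theta_h$ among all the other partitions would increase $G$.

This holds for every limit point, so $z_i(N)/z_j(N)\to1$ for $i,j\in J$. Substituting (10) gives (8). $\square$
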